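# Towards Cost-Oblivious Optimal Transport with Mean Flows: Average Acceleration, Dimension-Free Bounds, and the Exact Range of Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow matching, deterministic diffusion sampling and MeanFlow all target the same coupling between Gaussian noise and data. This coupling is built without reference to any transport cost. It is not optimal in general, but it has been conjectured to be approximately optimal. In this work, we determine for which power costs $|x-z|^p$ it is optimal up to a constant factor. We first show that the average acceleration of the flow, tested against smooth fields, is controlled by its average velocity. We then prove that for every $1<p<\infty$, the $L^p$ displacement of the flow is at most $C_p$ times the $p$-Wasserstein distance. The constant depends only on $p$, and the data need only have a finite $p$-th moment. Finally, we show that no constant exists for $p=1$ or $p=\infty$, even in the plane.

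## 1 Introduction

Simulation-free generative models [LCB+23, LGL23, AV23] turn Gaussian noise into data by following a velocity field. MeanFlow [GDB+25] learns the average velocity of this flow, so that one network call gives the whole displacement from a noise vector to its sample.

It is natural to ask how economical this displacement is. Khrulkov, Ryzhakov, Chertkov and Oseledets [KRCO23] found it numerically indistinguishable from quadratic optimal transport, and hypothesized that this holds at least approximately for general data. Exact optimality is false [LS22]. Moreover, the flow is not designed for the quadratic cost: it does no worse than the independent coupling for every convex cost at once [LGL23]. We therefore study the following form of the approximate optimality problem:

> *For which $p$ is the flow within a constant factor of optimal transport for the cost $|x-z|^p$, uniformly over data distributions and dimensions?*

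The difficulty is that many noise scales contribute to the displacement, and the triangle inequality loses a factor that grows with their number. We need to show that velocities at distant scales are nearly orthogonal. For this we use the acceleration averaged over an interval, which resembles the central object of Second-Order MeanFlow [CCSZ25].

Orthogonality alone handles the Hilbertian case $p=2$, which we include for completeness. Our subject is $p\ne2$, where one must also control *which* trajectories move at each scale. Our contributions are:

- **Average Acceleration (Lemmas 3.1 and 3.2).** We control the average acceleration by the average velocity, through an exact identity and through a derivative-free inequality.
- **Near-Optimality (Theorem 4.4).** For every $1<p<\infty$, the flow is a $C_p$-approximation of $p$-optimal transport, in every dimension and with no regularity assumption.
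- **Sharpness (Theorem 5.1).** Any valid constant satisfies $C_p\ge c\max\{p,p/(p-1)\}$, and the statement fails at $p=1$ and $p=\infty$.

**Roadmap.** Section 2 defines the flow. Section 3 studies its average acceleration. Sections 4 and 5 state the upper and lower bounds. Section 6 discusses them, and Section 7 concludes.

## 2 Preliminary

We fix notation and then define the coupling and its averaged fields.

### 2.1 Notation

Let $\gamma=\mathcal N(0,I_d)$, and let $\xi,\xi'$ denote fresh standard Gaussian vectors. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_p$ for the $L^p$ norm, and $W_p$ for the Wasserstein distance. Constants hidden in $\lesssim$ depend only on the exponents $p,q$.

Put $\sigma_t^2=1-e^{-2t}$ and $P_tF(y)=\mathbb E F(e^{-t}y+\sigma_t\xi)$. For $B\sim\nu$, the law of $e^{-t}B+\sigma_t\xi$ is written $\nu P_t$. The *relative score* of $\nu$ is $\nabla\log(d\nu/d\gamma)$.

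### 2.2 The Flow and Its Averages

**Definition 2.1 (Flow coupling).** Let $\mu$ have a finite first moment. Put $\mu_t=\mu P_t$, $f_t=d\mu_t/d\gamma$ and $g_t=\nabla\log f_t$. The flow is the process with
$$\dot X_t=-g_t(X_t),\qquad X_t\sim\mu_t,\qquad 0<t<\infty .$$
We write $X_t=\Phi_{s,t}(X_s)$ for $s\le t$. The limits $X_0\sim\mu$ and $X_\infty\sim\gamma$ exist almost surely (Appendix B), and $(X_0,X_\infty)$ is the *flow coupling*.

**Remark 2.2.** The usual schedules $z_t=\alpha_tx+\beta_t\epsilon$, with independent $\epsilon\sim\gamma$, differ from this one by a time change and a scalar rescaling. They give the same coupling. In particular, $X_\infty-X_0$ is the one-step MeanFlow target.

**Definition 2.3 (Averaged fields).** For $0<s<t$, the average velocity and average acceleration are the following functions of $X_s$:
$$\bar v_{s,t}=\frac{X_t-X_s}{t-s},\qquad \bar a_{s,t}=\frac1{t-s}\int_s^t\ddot X_r\,dr=\frac{g_s(X_s)-g_t(X_t)}{t-s}.$$

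We average the acceleration of the flow itself, whereas [CCSZ25] averages the conditional mean of the interpolant's acceleration.

## 3 Average Acceleration

This section gives two ways to compare velocities at different times. The first is exact.

**Lemma 3.1 (Average acceleration identity).** Let $\mu$ be regular (Appendix B). Let $F$ be a locally Lipschitz field such that $F$ and $\nabla F$ grow at most polynomially. Then
$$\mathbb E\langle\bar a_{s,t},F(X_t)\rangle=-\mathbb E\langle\bar v_{s,t},F(X_t)\rangle-\mathbb E\operatorname{tr}\big(\nabla F(X_t)\nabla\bar v_{s,t}\big).$$

*Proof.* Integration by parts gives $\mathbb E_{\mu_r}\langle g_r,U\rangle=\mathbb E_{\mu_r}[\langle x,U\rangle-\operatorname{div}U]$. Apply this at time $s$ with $U=F\circ\Phi_{s,t}$ and at time $t$ with $U=F$. Subtract, and divide by $t-s$. ∎

The second needs no derivative of the flow, so it survives perturbation of the trajectories.

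**Lemma 3.2 (Smoothed average acceleration, informal version of Lemma C.1).** Under any coupling of two noise levels, the change of velocity, conditioned on a noisy observation of the later point, is controlled by the displacement.

## 4 Near-Optimality for All Exponents

Fix $1<p<\infty$ and a regular $\mu$. Choose $Z\sim\gamma$ so that $D=X_0-Z$ satisfies $\|D\|_p=W_p(\mu,\gamma)$. To decide whether a trajectory moves by $\lambda$, we cut it at the time
$$t_0=\min\{1,\eta^2\lambda^2\},\qquad 0<\eta\le1 .$$
Write
$$R(t)=\sup_{r\ge t}|X_r-X_\infty|,\qquad M_t=\max_{t\le r\le t_0}|X_r-X_{t_0}| .$$

### 4.1 Large Noise

After time $t_0$, the flow is close to a linear function of $D$.

**Lemma 4.1 (Large noise, informal version of Lemma D.2).** We have $\int_0^\infty\lambda^{p-1}\Pr[R(t_0)>\lambda]\,d\lambda\lesssim\eta^{-p}\,\mathbb E|D|^p$.

### 4.2 Small Noise

Before time $t_0$, linearization is unavailable. For $p>2$, we localize to trajectories that have already moved far.

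**Lemma 4.2 (Large exponents, informal version of Lemma E.1).** We have
$$\Pr[M_0>3\lambda]\lesssim\frac{\mathbb E[|D|^2;M_0>\lambda]}{\lambda^2}+\eta^2\log\frac e{\eta^2}\,\Pr[M_0>\lambda]+\mathbb E\min\{|D|/\lambda,1\}^{2p}.$$

For $p<2$, we show that expensive data points cannot drag the others along.

**Lemma 4.3 (Small exponents, informal version of Lemma F.2).** For $1<q<2$ and $\eta=1$,
$$\Pr[|X_0-X_{t_0}|>\lambda]\lesssim\mathbb E\min\{(|D|/\lambda)^2,(|D|/\lambda)^q\}.$$

### 4.3 Main Result

**Theorem 4.4 (Dimension-free near-optimality).** For each $1<p<\infty$ there is a constant $C_p$ such that, for every $d$ and every probability measure $\mu$ on $\mathbb R^d$ with finite $p$-th moment,
$$W_p(\mu,\gamma)\le\|X_0-X_\infty\|_p\le C_p\,W_p(\mu,\gamma).$$

*Proof.* The first inequality holds for every coupling. For the second, Lemma B.4 lets us assume that $\mu$ is regular.

**Part 1: $p>2$.** We have $M_0\le2R(0)$ and $R(0)\le M_0+R(t_0)$. Hence
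$$\Pr[R(0)>4\lambda]\le\Pr[M_0>3\lambda]+\Pr[R(t_0)>\lambda].$$
Integrating against $\lambda^{p-1}d\lambda$ and using Lemmas 4.1 and 4.2 gives
$$\mathbb ER(0)^p\lesssim\mathbb E[|D|^2R(0)^{p-2}]+\eta^2\log(e/\eta^2)\,\mathbb ER(0)^p+\eta^{-p}\,\mathbb E|D|^p .$$
The left side is finite, and the hidden constant does not depend on $\eta$. A small $\eta=\eta(p)$ absorbs the second term. Young's inequality applied to the first then gives $\mathbb ER(0)^p\lesssim\mathbb E|D|^p$.

**Part 2: $p<2$.** Take $\eta=1$ and $1<q<p$. The right side of Lemma 4.3, integrated against $\lambda^{p-1}d\lambda$, is $\lesssim\mathbb E|D|^p$. Add Lemma 4.1.

**Part 3: $p=2$.** Fact B.2(iii) gives $\int_0^1t\|g_t(X_t)\|_2^2dt\le\|D\|_2^2$. Lemma C.2 with $B_t=X_t$ then bounds $\|X_0-X_1\|_2$, and Eq. (4) bounds $\|X_1-X_\infty\|_2$. ∎

## 5 Sharpness

The range of exponents in Theorem 4.4 cannot be enlarged.

**Theorem 5.1 (Endpoint failure, informal version of Theorem G.1).** For every $d\ge2$, the best constant satisfies $C_p\ge c\max\{p,p/(p-1)\}$. No finite constant exists for $p\in\{1,\infty\}$.

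## 6 Discussion

**One Coupling for Many Costs.** Optimal plans for different exponents generally differ. The MeanFlow target is defined by regression on independently paired samples, yet it competes with all of these plans. Exponents near one make the guarantee less sensitive to outliers, and large exponents control rare long displacements.

**Learned Models.** Suppose a network satisfies $\|u(X_\infty)-(X_\infty-X_0)\|_p\le\varepsilon$, and let $\hat\mu$ be the law of $X_\infty-u(X_\infty)$. The triangle inequality gives $\|u\|_{L^p(\gamma)}\le C_pW_p(\hat\mu,\gamma)+(C_p+1)\varepsilon$.

**Limitations.** We compare costs, and do not claim that the flow is close to an optimal map. We also do not prove that the lower bound on the growth of $C_p$ is attained.

## 7 Conclusion

In dimension at least two, the flow coupling approximates $p$-optimal transport within a constant factor exactly when $1<p<\infty$, and the factor is then independent of the dimension. The proof rests on averaging the acceleration across noise scales. The optimal constants and non-Gaussian priors remain open.

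---

# Appendix

**Roadmap.**- Appendix A reviews related work, and Appendix B collects tools.
- Appendix C completes Section 3.
- Appendices D, E and F prove the three lemmas of Section 4.
- Appendix G proves sharpness.

## A Related Work

**Flows and Optimal Transport.** Otto and Villani [OV00] used this flow to prove transport inequalities, and Kim and Milman [KM12] studied it as a map. Its failure to be exactly optimal is shown in [Tan21, LS22], and [HCD25] treats rectified flows.

The upper bounds on its cost that we know from the literature compare it with relative entropy [OV00], the independent coupling [LGL23], or the path length $\int\|g_t\|_{L^p(\mu_t)}dt$ [LNP15]. None is a bound by $W_p$. Relative entropy is infinite for singular data, and the independent coupling has displacement of order $\sqrt d$ even as $\mu\to\gamma$. Integrated estimation error was recently shown to characterize Gaussian width [Zad26], but that result does not concern the flow coupling.

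**Methods.** Linearizing transport by a heat semigroup appears in random matching [AST19, Led17]. Our cut at level $\lambda$ follows Calderón and Zygmund, and Lemma 4.2 is a good-$\lambda$ inequality in the sense of [BG70]. Lipschitz bounds along the flow are standard [KM12, MS23]. Lemma C.1 uses the known sub-Gaussianity of scores of smooth densities [Neg22]. Lemma F.1 adapts the argument of [OV00].

## B Preliminary

We first state the known results that we use.

**Fact B.1 (Tweedie formulas).** Let $Y=e^{-h}B+\sigma_h\xi$ have relative score $S$. Then
$$e^hS(Y)=\mathbb E[(B-e^{-h}Y)/\sigma_h^2\mid Y],\qquad\nabla S\succeq-I/(2h).$$
If $B$ has an integrable relative score $G$, then also $e^hS(Y)=\mathbb E[G(B)\mid Y]$.

The Hessian bound shows that $\Phi_{s,t}$ is globally defined, with
$$\|\nabla\Phi_{s,t}\|_{\rm op}\le\sqrt{t/s}.\tag{1}$$
The first formula gives $\mathbb E|g_t(X_t)|\le e^{-t}(\int|x|\,d\mu+\sqrt d/\sigma_t)$. Trajectories therefore have finite length almost surely.

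**Fact B.2 (Entropy and transport, [OV00, AGS08, Vil09]).** The kernel $P_t$ does not increase any $W_p$. For measures with finite second moments, the following hold.

(i) We have $\int_0^\infty\mathbb E_{\nu P_h}\big|\nabla\log\frac{d\nu P_h}{d\nu'P_h}\big|^2dh\le\mathrm{KL}(\nu\|\nu')$.

(ii) Let $F\gamma$ and $F'\gamma$ have equal mass, with $\sqrt F\in H^1(\gamma)$. Their quadratic optimal plan $\pi$ satisfies
$$\int\langle\nabla\log F(x),x-z\rangle\,d\pi\ge\int F\log F\,d\gamma-\int F'\log F'\,d\gamma .$$

(iii) The mean squared relative score $I(t)$ of $\nu P_t$ is non-increasing, and
$$\int_0^TtI(t)\,dt\le\int_0^T\mathrm{KL}(\nu P_t\|\gamma)\,dt\le\tfrac12W_2^2(\nu,\nu')+T\,\mathrm{KL}(\nu'\|\gamma).$$

**Fact B.3 (Gaussian harmonic analysis, [Mey84, Pis88, Ste70]).** Let $\mathcal L=\Delta-x\cdot\nabla$, $\nabla^*F=\langle x,F\rangle-\operatorname{div}F$ and $\Pi=\nabla(-\mathcal L)^{-1}\nabla^*$. For $1<p<\infty$, in $L^p(\gamma)$ and with dimension-free constants,
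$$\|\Pi F\|_p\lesssim\|F\|_p,\qquad\big\|\sup_tP_t|F|\big\|_p\lesssim\|F\|_p .$$
The first bound is Meyer's inequality for $\nabla(-\mathcal L)^{-1/2}$, composed with its adjoint. The second is Stein's maximal theorem.

Call $\mu$ *regular* if $\mu=\mu'P_s$ with $\mu'$ finitely supported and $s>0$. Then $g_t$ has linear growth and bounded derivatives, including at $t=0$. The trajectory is a function of $X_0$, and $R(0)$ has all moments. These properties justify the differentiations and integrations by parts below.

**Lemma B.4 (Reduction).** It suffices to prove Theorem 4.4 for regular $\mu$.

*Proof.* Take finitely supported $\mu^n\to\mu$ in $W_p$. For $0<s<t$, apply the regular case to $\mu^nP_s$ and $\mu^nP_t$. This gives $\|X_s^n-X_t^n\|_p\le2C_pW_p(\mu^n,\gamma)$.

On $[s,t]\times\mathbb R^d$ the scores converge locally uniformly, hence so do the flows. Let $n\to\infty$, and then let $s\to0$ and $t\to\infty$, using lower semicontinuity of the cost. ∎

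## C Average Acceleration

This section proves the derivative-free bound and deduces almost orthogonality across scales.

**Lemma C.1 (Formal version of Lemma 3.2).** Let $0<s\le h\le1$, and let $(A,B)$ be any square-integrable pair. Suppose $A$ has a law of the form $\nu P_s$, with relative score $G$. Let $Y=e^{-h}B+\sigma_h\xi$ have relative score $S$. Then
$$\|\mathbb E[G(A)\mid Y]-e^hS(Y)\|_2\lesssim\|A-B\|_2/\sqrt{sh}.$$

*Proof.* Put $Y'=e^{-h}A+\sigma_h\xi$. The density $\rho_y$ of $A$ given $Y'=y$ has logarithmic gradient
$$\omega(x,y)=G(x)-(x-e^{-h}y)/\sigma_h^2 .$$
Its logarithmic Hessian is at least $-cI$, where $c=1/(2s)+1/\sigma_h^2\lesssim1/s$. Thus
$$\rho_y(x+a)\ge\rho_y(x)\exp\big(\langle\omega(x,y),a\rangle-c|a|^2/2\big).$$
Integrating in $x$ shows that, for every field $F$,
$$\mathbb E\exp\big(\langle\omega(A,Y'),F(Y')\rangle-c|F(Y')|^2/2\big)\le1 .$$

By data processing, the relative entropy of $(A,Y)$ with respect to $(A,Y')$ is at most $\|A-B\|_2^2/(2\sigma_h^2)$. The Donsker–Varadhan inequality with $F(Y)=\mathbb E[\omega(A,Y)\mid Y]/c$ yields
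$$\|\mathbb E[\omega(A,Y)\mid Y]\|_2^2\le c\|A-B\|_2^2/\sigma_h^2 .$$
By Fact B.1, this conditional expectation equals
$$\mathbb E[G(A)\mid Y]-e^hS(Y)-\mathbb E[A-B\mid Y]/\sigma_h^2 .$$
The claim follows because $\sigma_h^2\asymp h\ge\sqrt{sh}$. ∎

**Lemma C.2 (Almost orthogonality).** Let $t_0\le1$. Let $B_t\sim\nu P_t$ be a measurable process, and let $\beta_t$ be the relative score of $\nu P_t$ evaluated at $B_t$. Put $I(t)=\|\beta_t\|_2^2$. Suppose that, for all $0<s<t\le t_0$,
$$\int_0^{t_0}rI(r)\,dr\le\delta^2,\qquad\|B_s-B_t\|_2\le\int_s^t\sqrt{I(r)}\,dr+\delta(t/t_0)^{1/16}.$$
Then $\|\int_0^{t_0}\beta_t\,dt\|_2\lesssim\delta$.

*Proof.* For $x\in(0,1)$, put $s=xt$, $h=\sqrt x\,t$ and $Y=e^{-h}B_t+\sigma_h\xi$. By Fact B.1, $m=\mathbb E[\beta_t\mid Y]$ satisfies $I(t+h)\le\|m\|_2^2\le I(t)$. Write $\beta_t=(\beta_t-m)+m$ and apply Lemma C.1:
$$\mathbb E\langle\beta_s,\beta_t\rangle\le\sqrt{I(xt)}\sqrt{I(t)-I(t+h)}+I(t)+Cx^{-3/4}\frac{\|B_s-B_t\|_2}{t}\sqrt{I(t)}.$$

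Let $\|\cdot\|_*$ be the norm of $L^2((0,t_0),t\,dt)$. Changes of variables and Minkowski's inequality give
$$\big\|\sqrt{I(xt)}\big\|_*\le\frac\delta x,\qquad\big\|\sqrt{I(t)-I(t+h)}\big\|_*^2\le2\sqrt x\,\delta^2,\qquad\Big\|\frac{\|B_{xt}-B_t\|_2}t\Big\|_*\lesssim\delta\log\frac ex .$$
Therefore
$$\Big\|\int_0^{t_0}\beta_t\,dt\Big\|_2^2=2\int_0^1\!\!\int_0^{t_0}t\,\mathbb E\langle\beta_{xt},\beta_t\rangle\,dt\,dx\lesssim\delta^2\int_0^1x^{-3/4}\log\frac ex\,dx\lesssim\delta^2,$$
where the first step substitutes $s=xt$ and the second uses Cauchy–Schwarz. ∎

## D Large Noise

This section linearizes the score at one scale, and then sums over scales.

### D.1 Linearization at One Scale

Fix $0<t\le1$. Write $\sigma=\sigma_t$, $a=e^{-t}/\sigma\asymp t^{-1/2}$, $\kappa=|D|/\sqrt t$ and $f=f_t$. Consider two laws of $(Z,D,Y)$ with the given marginal on $(Z,D)$:

- Under $\mathbb Q$, $Y=e^{-t}Z+\sigma\xi$, so $Y\sim\gamma$.
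- Under $\mathbb P$, $Y=e^{-t}(Z+D)+\sigma\xi'$, so $Y\sim\mu_t$.

Under both laws, set $\xi=(Y-e^{-t}Z)/\sigma$ and $\zeta=(Z-e^{-t}Y)/\sigma$. Then
$$L:=\frac{d\mathbb P}{d\mathbb Q}=e^{a\langle D,\xi\rangle-a^2|D|^2/2},\qquad f=\mathbb E_{\mathbb Q}[L\mid Y],\qquad g_t=a\,\mathbb E_{\mathbb P}[\zeta+D/\sigma\mid Y].$$

Under $\mathbb Q$, the vector $\zeta$ is standard Gaussian and independent of $Y$. Testing against a unit vector and applying Hölder's inequality gives, for scalar $H$ and $q>1$,
$$\|\mathbb E_{\mathbb Q}[\zeta H\mid Y]\|_{L^q(\gamma)}\lesssim\|H\|_{L^q(\mathbb Q)}.\tag{2}$$

For a random vector $D'$ determined by $(Z,D)$, put $\bar D'(z)=\mathbb E[D'\mid Z=z]$ and
$$\Lambda_t[D']=\nabla P_t\nabla^*\bar D'=a\,\mathbb E_{\mathbb Q}[a\zeta\langle D',\xi\rangle+D'/\sigma\mid Y].$$
The second expression comes from differentiating the Gaussian kernel. By Eq. (2),
$$t\|\Lambda_t[D']\|_{L^q(\gamma)}\lesssim\|D'\|_q.\tag{3}$$

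**Lemma D.1 (Linearization).** Let $q>1$. Define
$$n=\|\min\{\kappa,1\}^2\|_q,\qquad O=\{f\notin[1/2,2]\},\qquad W=1_{\kappa>1}(\kappa+|N|),$$
where $N=\langle D/|D|,\xi'\rangle$. Then $(\gamma+\mu_t)(O)\lesssim n^q$, and
$$\sqrt t\,\big|g_t-1_{O^c}\Lambda_t[D1_{\kappa\le1}]\big|\lesssim\mathbb E_{\mathbb P}[W\mid Y]+r(Y),\qquad\text{where }\|r\|_{L^q(\mu_t)}\lesssim n .$$

*Proof.* **Part 1: The density.** Write
$$f-1=\mathbb E_{\mathbb Q}[(L-1)1_{\kappa\le1}\mid Y]+\mathbb E_{\mathbb Q}[(L-1)1_{\kappa>1}\mid Y].$$
Under $\gamma$, the first term has $2q$-th moment $\lesssim n^q$. The second has first absolute moment at most $2\Pr[\kappa>1]\le2n^q$. Hence
$$\int\min\{|f-1|,|f-1|^{2q}\}\,d\gamma\lesssim n^q .$$
This proves the first claim. It also gives $\|(f-1)1_{O^c}\|_{L^{2q}(\gamma)}\lesssim\sqrt n$.

**Part 2: The set $O$.** For a unit vector $e=e(Y)$, put $z=\langle\zeta,e\rangle$. Then
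$$|z|\le2\sqrt{\log_+(L/f)}+\tilde z,\qquad\tilde z=|z|\,1\{L/f\le e^{z^2/4}\}.$$
The conditional likelihood ratio given $Y$ is $L/f$. So $\mathbb E_{\mathbb P}[\tilde z^k\mid Y]\le\mathbb E_{\mathbb Q}[|z|^ke^{z^2/4}]$, a constant depending only on $k$.

Under $\mathbb P$, we have $\log L=a^2|D|^2/2+a|D|N$. Consequently
$$\sqrt{\log_+L}\lesssim1+W+1_{\kappa\le1}(\log L)^2,\qquad\|1_{\kappa\le1}(\log L)^2\|_{L^q(\mathbb P)}\lesssim n .$$
Choose $e$ along $\mathbb E_{\mathbb P}[\zeta\mid Y]$. This gives
$$\sqrt t|g_t|\lesssim1+\sqrt{\log_+(1/f)}+\mathbb E_{\mathbb P}[W+1_{\kappa\le1}(\log L)^2\mid Y].$$
The function $f\log_+(1/f)^{q/2}$ is bounded. By Part 1, the first two terms, restricted to $O$, have $L^q(\mu_t)$ norm $\lesssim n$.

**Part 3: The set $O^c$.** Here $\mu_t\le2\gamma$. The same splitting of $z$, with Hölder's inequality for $\tilde z$, gives
$$\big|\mathbb E_{\mathbb P}[(\zeta+D/\sigma)1_{\kappa>1}\mid Y]\big|\lesssim\mathbb E_{\mathbb P}[W\mid Y]+\mathbb P(\kappa>1\mid Y)^{1/q}.$$
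The last term has $L^q(\mu_t)$ norm at most $n$.

Since $\mathbb E_{\mathbb Q}[\zeta\mid Y]=0$, the contribution of $\{\kappa\le1\}$ to $g_t$ is $(\Lambda_t[D1_{\kappa\le1}]+a\rho)/f$, where
$$\rho=\mathbb E_{\mathbb Q}\Big[\zeta\big((L-1-a\langle D,\xi\rangle)1_{\kappa\le1}-1_{\kappa>1}\big)+\frac D\sigma(L-1)1_{\kappa\le1}\,\Big|\,Y\Big].$$
Taylor's formula and Eq. (2) give $\|\rho\|_{L^q(\gamma)}\lesssim n$. Finally, Eq. (3), Part 1 and Cauchy–Schwarz give
$$\sqrt t\,\big\|\Lambda_t[D1_{\kappa\le1}](1/f-1)1_{O^c}\big\|_{L^q(\gamma)}\lesssim n .\qquad∎$$

Taking $t=1$ and $q=p$ gives $\|g_1(X_1)\|_p\lesssim\|D\|_p$. By Fact B.1, $e^t\|g_t(X_t)\|_p$ is non-increasing. Therefore
$$\Big\|\int_1^\infty|g_t(X_t)|\,dt\Big\|_p\lesssim\|D\|_p.\tag{4}$$

### D.2 Summation over Scales

**Lemma D.2 (Formal version of Lemma 4.1).** For regular $\mu$, $1<p<\infty$, $0<\eta\le1$ and $t_0=\min\{1,\eta^2\lambda^2\}$,
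$$\int_0^\infty\lambda^{p-1}\Pr[R(t_0)>\lambda]\,d\lambda\lesssim\eta^{-p}\,\mathbb E|D|^p .$$

*Proof.* The function $R$ is continuous and non-increasing, so a unique $\tau\ge0$ satisfies $R(\tau)=\sqrt\tau$. Put
$$V=\int_1^\infty|g_t(X_t)|\,dt+2\sup_tP_t|\Pi\bar D|(X_\infty).$$
By Eq. (4) and Fact B.3, $\|V\|_p\lesssim\|D\|_p$. If $R(t_0)>\lambda$, then $\sqrt\tau>\eta\lambda$ or $V>\lambda$. It therefore suffices to prove $\mathbb E\tau^{p/2}\lesssim\mathbb E|D|^p$. When $\tau\ge1$, we already have $\sqrt\tau\le V$.

**Part 1: Freezing the trajectory.** Choose $\max\{1,p/2\}<q<p$. For $t\le1$, define
$$D_t=D1_{|D|\le\sqrt t},\qquad N_t=\big\|\min\{|D|,|D|^2/\sqrt t\}\big\|_q,\qquad H_t=t\big(P_{t/2}|\Lambda_{t/2}[D_t]|^q(X_\infty)\big)^{1/q}.$$
By Eq. (3), $\|H_t\|_{2q}^2\lesssim\sqrt t\,N_t$.

We have $\Lambda_t=e^{-t/2}P_{t/2}\Lambda_{t/2}$. For $|y-z|\le\sqrt t$, the likelihood ratio between the kernels of $P_{t/2}$ at $y$ and at $z$ differs from $1$ by $O(|y-z|/\sqrt t)$ in $L^{q/(q-1)}$. For $\tau\le t\le1$, Hölder's inequality therefore gives
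$$\begin{aligned}t\,|g_t(X_t)-\Lambda_t[D](X_\infty)|\le{}&t\,|g_t-1_{O^c}\Lambda_t[D_t]|(X_t)+t\,|\Lambda_t[D-D_t]|(X_\infty)\\&+1_O(X_t)H_t+C\sqrt{\tau/t}\,H_t .\end{aligned}$$

The first three terms have $L^q$ norm $\lesssim N_t$, by Lemma D.1, Eq. (3) and Cauchy–Schwarz. The last is at most $\tau/(8\sqrt t)+C'H_t^2/\sqrt t$. So the right side is at most $\tau/(8\sqrt t)+E_t$, where $E_t\ge0$ is defined for all $t\le1$ and $\|E_t\|_q\lesssim N_t$.

**Part 2: Integration.** We have $\int_r^\infty\Lambda_t[D]\,dt=e^{-r}P_r\Pi\bar D$. Hence, on $\{0<\tau<1\}$,
$$\sqrt\tau=R(\tau)\le V+\sqrt\tau/4+\int_\tau^1E_t\,\frac{dt}t .$$
Put $\Theta=\int_0^1E_t^q\,t^{(p-q)/2}\,dt/t$. By Hölder's inequality, the last integral is $\lesssim\Theta^{1/q}\tau^{-(p-q)/(2q)}$. It follows that $\tau^{p/2}\lesssim V^p+\Theta$. Finally,
$$\mathbb E\Theta\lesssim\mathbb E\int_0^\infty\min\{|D|,|D|^2/\sqrt t\}^q\,t^{(p-q)/2}\,\frac{dt}t\lesssim\mathbb E|D|^p,$$
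where the second step splits the integral at $t=|D|^2$ and uses $q<p<2q$. ∎

## E Small Noise with Large Exponents

This section applies Lemma 3.1 with a weight built from the trajectory. Fields at time $t$ are evaluated at $X_t$ inside expectations.

**Lemma E.1 (Formal version of Lemma 4.2).** Let $\mu$ be regular, $p>2$ and $t_0\le\min\{1,\lambda^2\}$. Put $A=\{M_0>\lambda\}$ and $\alpha=\Pr[A]$. Then
$$\lambda^2\Pr[M_0>3\lambda]\lesssim\mathcal B:=\mathbb E[|D|^2;A]+t_0\log(e\lambda^2/t_0)\,\alpha+t_0\,\mathbb E\min\{|D|/\lambda,1\}^{2p}.$$

*Proof.* By Eq. (1), $M_t$ is a $2\sqrt{t_0/t}$-Lipschitz function of $X_t$. Let $\chi(y)=\min\{y_+,1\}^2$, and define
$$u_t=\chi(M_t/\lambda-1),\qquad w_t=\chi(M_t/\lambda-2).$$
Both weights are non-increasing along trajectories. Almost everywhere, with $0/0=0$,
$$w_t\le u_t\le1_A,\qquad\frac{|\nabla u_t|^2}{u_t}\le\frac{16}t1_A,\qquad\frac{|\nabla w_t|^2}{w_t}\le\frac{16}tu_t.\tag{5}$$

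To bound from above the time derivative of a weighted nonnegative quantity, we may freeze the weight along trajectories. The functions differentiated below become non-increasing after subtracting a linear function, so their differential inequalities can be integrated.

Put $\ell_t=\log f_t$ and $\mathcal A_t=\mathcal L+g_t\cdot\nabla$. Then $\mathbb E[F\mathcal A_tG]=-\mathbb E\langle\nabla F,\nabla G\rangle$. From $\partial_tf=\mathcal Lf$,
$$\frac d{dt}\ell_t(X_t)=\mathcal A_t\ell_t-|g_t|^2,\qquad\frac d{dt}g_t(X_t)=\mathcal A_tg_t-g_t.\tag{6}$$

**Part 1: From entropy to velocity.** For $T=2^{-k}t_0$ with $k\ge1$, put $\varepsilon=\frac12(T/\lambda^2)^p$ and
$$\mathcal F_T(t)=\mathbb E[u_t\log(1+f_t/\varepsilon)]+\int_{f_t<\varepsilon}\big(f_t\log(f_t/\varepsilon)-f_t+\varepsilon\big)d\gamma\ \ge0 .$$
The function $j(\ell)=\log(1+e^\ell/\varepsilon)$ has $0\le j'\le1$ and $j''\ge0$. Also $j'\ge1/2$ on $\{f_t\ge\varepsilon\}$. By Eqs. (5) and (6),
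$$\begin{aligned}\mathcal F_T'&\le-\mathbb E[u_t(j'+j'')|g_t|^2]-\mathbb E[j'\langle\nabla u_t,g_t\rangle]-\mathbb E[|g_t|^2;f_t<\varepsilon]\\&\le-\tfrac14\mathbb E[u_t|g_t|^2]+8\alpha/t .\end{aligned}$$
Integrate from $s$ to $2T$ and average over $s\in(T/2,T]$:
$$\int_T^{2T}t\,\mathbb E[u_t|g_t|^2]\,dt\lesssim\int_{T/2}^T\mathcal F_T(s)\,ds+T\alpha.\tag{7}$$

We have $\log(1+f/\varepsilon)\le\log f+\log(2/\varepsilon)+\log_+(\varepsilon/f)$ and $f\log_+(\varepsilon/f)\le\varepsilon1_{f<\varepsilon}$. So for $s\in(T/2,T]$,
$$0\le\mathcal F_T(s)\le\mathbb E[u_s\ell_s]+r(s),\qquad r(s)=\alpha\log(2/\varepsilon)+2\varepsilon\,\gamma(f_s<1/2).\tag{8}$$
Lemma D.1 with $q=p$ gives $\varepsilon\gamma(f_s<1/2)\lesssim\mathbb E\min\{|D|/\lambda,1\}^{2p}$. Hence $\int_0^{t_0/2}r(s)\,ds\lesssim\mathcal B$.

**Part 2: From transport to entropy.** Let $\mathcal U(t)$ be the least quadratic cost of transporting $u_t\mu_t$ onto a measure that is at most $\gamma$. A minimizing plan $\pi_t$ exists by tightness. The pair $(X_0,Z)$, weighted by $u_0$, shows that $\mathcal U(0)\le\mathbb E[|D|^2;A]$.

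Moving the first coordinate of $\pi_t$ along the flow, and discarding mass as the weight decreases, gives an admissible plan at later times. Thus
$$\mathcal U'(t)\le-2\int\langle g_t(x),x-z\rangle\,d\pi_t\le-2\mathbb E[u_t\ell_t]+2\alpha+8\sqrt{\alpha\,\mathcal U(t)/t}.$$
For the second step, write $g_t=\nabla\log(u_tf_t)-\nabla\log u_t$. Apply Fact B.2(ii) to the first term, noting that the target density is at most $1$ and that $u_t\log u_t\ge-1_A$. Apply Eq. (5) to the second term.

Let $\mathcal U^*=\sup_{t\le t_0/2}\mathcal U(t)$. For $t\le t_0/2$, integration gives
$$\mathcal U(t)+2\int_0^t\mathbb E[u_s\ell_s]\,ds\le\mathcal U(0)+t_0\alpha+16\sqrt{t_0\alpha\,\mathcal U^*}.$$
By Eq. (8), $\mathbb E[u_s\ell_s]\ge-r(s)$. We first obtain $\mathcal U^*\lesssim\mathcal B$, and then $\int_0^{t_0/2}\mathbb E[u_s\ell_s]\,ds\lesssim\mathcal B$. Summing Eq. (7) over $k$ now yields
$$\int_0^{t_0}t\,\mathbb E[u_t|g_t|^2]\,dt\lesssim\mathcal B.\tag{9}$$

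**Part 3: The velocity gradient.** Put $a(t)^2=\mathbb E[w_t|g_t|^2]$ and $b(t)^2=\mathbb E[w_t\|\nabla g_t\|_F^2]$. By Eqs. (5) and (6),
$$(a^2)'\le-2b^2+2\mathbb E\big[|\nabla w_t||g_t|\|\nabla g_t\|_F\big]\le-b^2+\frac{16}t\mathbb E[u_t|g_t|^2].$$
Multiply by $t^2$, integrate, and use Eq. (9):
$$\int_0^{t_0}\big(t\,a(t)^2+t^2b(t)^2\big)dt\lesssim\mathcal B.\tag{10}$$

**Part 4: Average acceleration.** Define
$$Q=\int_0^{t_0}w_t\frac d{dt}|X_t-X_0|^2\,dt=2\int_0^{t_0}\!\!\int_0^tw_t\langle g_s,g_t\rangle\,ds\,dt .$$
The Jacobian $J_{s,t}=\nabla\Phi_{s,t}(X_s)$ satisfies $J_{s,t}-I=-\int_s^t\nabla g_r\,J_{s,r}\,dr$. By Eq. (1),
$$\|J_{s,t}-I\|_F\le\int_s^t\sqrt{r/s}\,\|\nabla g_r\|_F\,dr,\qquad\|J_{s,t}-I\|_{\rm op}\le2\sqrt{t/s}.$$

Apply Lemma 3.1 with $F=w_tg_t$, so that $\nabla F=w_t\nabla g_t+g_t\nabla w_t^\top$. Since $w_t\le w_r$ for $r\le t$, Cauchy–Schwarz gives
$$\mathbb E[w_t\langle g_s,g_t\rangle]\le a(t)^2+a(t)\int_s^ta(r)\,dr+b(t)\int_s^t\sqrt{r/s}\,b(r)\,dr+8a(t)\sqrt{\alpha/s}.$$
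Integrated over $s\in(0,t)$, the right side becomes
$$t\,a(t)^2+a(t)\int_0^tr\,a(r)\,dr+2b(t)\int_0^tr\,b(r)\,dr+16\sqrt{t\alpha}\,a(t).$$
Now integrate in $t$. Use Hardy's inequality $\|t^{-1}\int_0^t\varphi\|_{L^2(dt)}\le2\|\varphi\|_{L^2(dt)}$ for the middle terms and Cauchy–Schwarz for the last. Eq. (10) then gives $\mathbb EQ\lesssim\mathcal B$.

**Part 5: A lower bound on $Q$.** Let $y$ have density $2(y-2)$ on $[2,3]$, so that $w_t=\Pr_y[M_t>\lambda y]$. If $M_0>\lambda y$, then $\{t:M_t>\lambda y\}=[0,t_y)$, where $|X_{t_y}-X_{t_0}|=\lambda y$. Therefore
$$Q=\mathbb E_y\big[|X_{t_y}-X_0|^2;M_0>\lambda y\big]\ge1_{M_0>3\lambda}\,\mathbb E_y\big(\lambda y-|X_0-X_{t_0}|\big)^2\ge\frac{\lambda^2}{18}1_{M_0>3\lambda},$$
where the last step uses $\operatorname{Var}(y)=1/18$. Combine this with Part 4. ∎

## F Small Noise with Small Exponents

We first show that the deterministic flow acts on any large subpopulation almost as the addition of noise does.

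**Lemma F.1 (Subpopulations).** Let $\mu$ be regular, and let $G$ be an event of probability $e^{-u}$. Let $\nu_t$ be the law of $X_t$ given $G$. Then
$$W_2(\nu_t,\nu_0P_t)\le4\sqrt{tu}.$$

*Proof.* Put $s=t/2$. Since $\nu_s\le e^u\mu_s$, we have $\mathrm{KL}(\nu_s\|\mu_s)\le u$. Let $\Xi_r\sim\nu_sP_{r-s}$ follow its own flow, with relative score $\tilde g_r$.

The curve $\Phi_{r,t}(\Xi_r)$, $s\le r\le t$, joins $\nu_t$ to $\nu_sP_{t-s}$. Its velocity is $\nabla\Phi_{r,t}\,(g_r-\tilde g_r)$ at $\Xi_r$. By Eq. (1), Cauchy–Schwarz and Fact B.2(i),
$$W_2(\nu_t,\nu_{t/2}P_{t/2})\le\sqrt2\,\sqrt{tu/2}=\sqrt{tu}.$$
Repeat this at the times $2^{-j}t$ and use contraction of $P_t$. Since $\nu_s\to\nu_0$ in $W_2$ as $s\to0$, the total distance is at most $\sum_{j\ge0}\sqrt{2^{-j}tu}\le4\sqrt{tu}$. ∎

**Lemma F.2 (Formal version of Lemma 4.3).** Let $\mu$ be regular, $1<q<2$ and $t_0=\min\{1,\lambda^2\}$. Put
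$$\Psi(x)=(1+|x|^2)^{q/2}-1\asymp\min\{|x|^2,|x|^q\},\qquad K=\mathbb E\Psi(D/\lambda).$$
Then $\Pr[|X_0-X_{t_0}|>\lambda]\lesssim K$.

*Proof.* Split $(0,t_0]$ into blocks $(T,2T]$, where $T=2^{-k}t_0$ and $k\ge1$. On block $k$, put $\theta=\theta_k=2^{-k/4}$. Let $h$ be uniform on $[\theta T/2,\theta T]$, independently of everything else. Define
$$Y_t=e^{-h}X_t+\sigma_h\xi,\qquad\hat g_t=e^hg_{t+h}(Y_t),\qquad\rho_k=\int_T^{2T}\mathbb E_{h,\xi}|g_t(X_t)-\hat g_t|\,dt .$$
Then $\rho=\sum_k\theta_k^{-1/4}\rho_k$ depends only on the trajectory.

**Part 1: Smoothing changes the velocity little.** By Fact B.1 and Jensen's inequality, $\varphi(t)=\mathbb E\Psi(Te^tg_t(X_t)/\lambda)$ is non-increasing.

Apply Lemma D.1 and Eq. (3) at time $T$ with exponent $2$. Up to constants, they bound $T|g_T|$ by $\mathbb E_{\mathbb P}[|D|(1+|N|)\mid Y]$ plus a term of $L^2$ norm $\lesssim\|\min\{|D|,\lambda\}\|_2$. Hence $\varphi(T)\lesssim K$.

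Let $\Delta_\Psi(x,y)=\Psi(x)-\Psi(y)-\langle\nabla\Psi(y),x-y\rangle$. The Hessian of $\Psi$ gives $\Delta_\Psi(x,y)\gtrsim|x-y|^2(1+|x|+|y|)^{q-2}$. Distinguishing whether $|x-y|/\sqrt\theta$ exceeds $|x|+|y|$, we get
$$\Psi\big((x-y)/\sqrt\theta\big)\lesssim\theta^{-1}\Delta_\Psi(x,y)+\Psi(x)+\Psi(y).$$

Fix $h$, and take $x=Te^tg_t(X_t)/\lambda$ and $y=Te^t\hat g_t/\lambda=\mathbb E[x\mid Y_t]$. Then $\mathbb E\Delta_\Psi(x,y)=\varphi(t)-\varphi(t+h)$, whose average over the block is at most $\theta\varphi(T)$.

Jensen's inequality gives $\mathbb E\Psi(\rho_k/(\lambda\sqrt{\theta_k}))\lesssim K$. Since $\sum_k\theta_k^{1/4}<\infty$, a second application gives $\mathbb E\Psi(\rho/\lambda)\lesssim K$.

**Part 2: The good subpopulation.** Let $G=\{|D|\le\lambda,\ \rho\le\lambda\}$, so that $\Pr[G^c]\lesssim K$. We may assume $\Pr[G]\ge1/2$, since otherwise the claim is trivial. Then $u=\log(1/\Pr[G])\lesssim K$.

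From now on we condition on $G$, and $\|\cdot\|$ denotes the conditional $L^2$ norm. Put
$$\delta^2=\|D\|^2+\|\rho\|^2+t_0u\lesssim\lambda^2K .$$

By Lemma F.1, there are $B_t\sim\nu_0P_t$ with $\|B_t-X_t\|\le4\sqrt{tu}$. Choose them measurably in $t$ [Vil09, Corollary 5.22], independently of the auxiliary noise. Define $\beta_t$ and $I(t)$ as in Lemma C.2.

The law of $Z$ given $G$ has relative entropy at most $u$ with respect to $\gamma$. So Fact B.2(iii) gives
$$\int_0^{t_0}tI(t)\,dt\le\delta^2,\qquad I(T)\le2\delta^2/T^2.\tag{11}$$

**Part 3: Comparing $\hat g_t$ with $\beta_t$.** Put $\epsilon=\sqrt{Tu}/(\theta T)$, and note that $T\epsilon=\theta\sqrt{t_0u}\le\theta\delta$. Let $S$ be the relative score of $\nu_tP_h$, and put $\tilde g_t=e^hS(Y_t)$. By Fact B.2(i),
$$\mathbb E_h\|\hat g_t-\tilde g_t\|^2\lesssim u/(\theta T)\le\epsilon^2 .$$

Fix $h$. Put $B'=e^{-h}B_t+\sigma_h\xi$, using the same $\xi$ as in $Y_t$, and put $Y'=e^{-h}B'+\sigma_h\xi'$. By Fact B.1, $m=\mathbb E[\beta_t\mid Y']$ satisfies $I(t+2h)\le\|m\|^2\le I(t)$.

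Apply Lemma C.1 with $s=h$ to the pairs $(B_t,X_t)$ and $(Y_t,B')$. This gives, respectively,
$$\|\tilde g_t\|\le\sqrt{I(t)}+C\epsilon,\qquad\|\mathbb E[\tilde g_t\mid Y']-m\|\lesssim\epsilon .$$
We also have
$$\|\tilde g_t-m\|^2=\|\tilde g_t\|^2-\|m\|^2-2\mathbb E\big\langle\mathbb E[\tilde g_t\mid Y']-m,\,m\big\rangle,\qquad\|\beta_t-m\|^2=I(t)-\|m\|^2 .$$
Together these imply
$$\mathbb E_h\|\hat g_t-\beta_t\|^2\lesssim I(t)-I(t+2\theta T)+\epsilon\sqrt{I(t)}+\epsilon^2 .$$
By Cauchy–Schwarz and Eq. (11),
$$\Big(\int_T^{2T}\big(\mathbb E_h\|\hat g_t-\beta_t\|^2\big)^{1/2}dt\Big)^2\lesssim T^2\big(\theta I(T)+\epsilon\sqrt{I(T)}+\epsilon^2\big)\lesssim\theta\delta^2 .$$

**Part 4: Summation.** We have $\|\rho_k\|\le\theta_k^{1/4}\delta=2^{-k/16}\delta$. Adding the errors over blocks gives, for $0\le s<t\le t_0$,
$$\Big\|X_t-X_s+\int_s^t\beta_r\,dr\Big\|\lesssim\delta(t/t_0)^{1/16}.$$
Also $\|B_t-X_t\|\le4\delta\sqrt{t/t_0}$. So $(B_t)$ satisfies the hypotheses of Lemma C.2, with $\delta$ replaced by a constant multiple.

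It follows that $\|\int_0^{t_0}\beta_t\,dt\|\lesssim\delta$, and hence $\|X_0-X_{t_0}\|^2\lesssim\lambda^2K$. Apply Markov's inequality on $G$ and add $\Pr[G^c]$. ∎

## G Sharpness

This section shows that any valid constant dominates the norm of $\Pi$, and bounds that norm from below.

**Theorem G.1 (Formal version of Theorem 5.1).** Let $d\ge2$ and $1\le p\le\infty$. Suppose that $\|X_0-X_\infty\|_p\le C\,W_p(\mu,\gamma)$ for all $\mu$ whose relative density is smooth, positive and equal to $1$ outside a compact set. Then $1<p<\infty$ and $C\ge c\max\{p,p/(p-1)\}$, where $c>0$ is absolute.

*Proof.* Adding independent Gaussian coordinates reduces the claim to $d=2$.

**Part 1: Linearization.** Let $F$ be a smooth, compactly supported field, and put $\mu=(\mathrm{id}+\varepsilon F)_\#\gamma$ for small $\varepsilon$. Then $W_p(\mu,\gamma)\le\varepsilon\|F\|_p$, and $f_0=1+\varepsilon\nabla^*F+O(\varepsilon^2)$ in $C^2$.

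Since $\nabla P_t=e^{-t}P_t\nabla$, we have $g_t=\varepsilon\nabla P_t\nabla^*F+O(\varepsilon^2e^{-t})$ uniformly. Hence $|X_t-X_\infty|=O(\varepsilon)$, and uniformly
$$X_0-X_\infty=\varepsilon\,\Pi F(X_\infty)+O(\varepsilon^2).$$
Letting $\varepsilon\to0$ gives $\|\Pi F\|_p\le C\|F\|_p$. The operator $\Pi$ is symmetric, so the same bound holds for the conjugate exponent. We may therefore assume $p\ge2$.

**Part 2: A test field.** Let $\psi$ increase smoothly from $0$ on $(-\infty,0]$ to $1$ on $[1,\infty)$, with $\psi'\le2$. For $N\ge1$, put
$$k(x)=N\psi\Big(\frac{\log(1/|x|)}N\Big),\qquad F=\nabla(x_1k)-e^{|x|^2/2}\big(\partial_2(x_2k),\,-\partial_1(x_2k)\big).$$
This field is smooth and supported in the unit disc. There, $|\nabla k|\le2/|x|$ and $k\le2\log(1/|x|)$. Thus $F=k(1-e^{|x|^2/2})e_1+O(1)=O(1)$, uniformly in $N$.

The second term in the definition of $F$ is annihilated by $\nabla^*$, so $\Pi F=\nabla(x_1k)$. This has length $N$ on the disc of radius $e^{-N}$. Therefore $C\ge c'Ne^{-2N/p}$. Take $N=p$ if $p$ is finite, and let $N\to\infty$ otherwise. ∎
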